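# The Optimal Real–Synthetic Curriculum for SGD in High-Dimensional Linear Regression

Claude

*Autonomous unpublished manuscript*

## Abstract

Training on synthetic data first and real data second avoids the error floor of mixed training (Li and Zou, 2026). We ask whether this order is the best one. For one-pass SGD in power-law regression with abundant, high-quality synthetic data, we optimize jointly over all data orders and stepsize schedules. The optimal risk, including its leading constant, is the value of an explicit convex program. The solution never mixes the two sources, but it alternates between them infinitely often, so no fixed number of stages is asymptotically optimal. For a power-law mismatch in the high-quality range of Li and Zou, $\Theta(\log^2(1/\varepsilon))$ stages are necessary and sufficient to come within a factor $1+\varepsilon$ of the optimum. We also determine how much two-stage training can lose. For eigenvalues $i^{-a}$, its worst-case risk ratio over mismatch profiles is finite, exceeds $2.8$ at $a=2$, and is asymptotic to $4a^2/\log^2a$ as $a\to\infty$.

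## 1 Introduction

Synthetic labels are cheap but biased, while real labels are unbiased but scarce. Pooling them in a fixed proportion leaves an error floor, known as *strong model collapse* (Dohmatob et al., 2024). Li and Zou (2026) proved that one-pass SGD has this floor under random mixing. They also proved that the floor disappears when all synthetic samples come before all real ones.

This compares two protocols among exponentially many, and leads to the question:

> **Q:** *If the order and the stepsizes are both free, should SGD ever return to synthetic data after it has started on real data? If so, how often?*

There are reasons to expect either answer. Moving a synthetic update later increases the bias it leaves in every eigendirection. However, that update also erases label noise from earlier real updates. Kotha and Liang (2026) observed that replaying generic data can improve fine-tuning, but such a gain could conceivably be reproduced by a better learning-rate schedule. To settle the question, we need a lower bound over all schedules that is exact in its leading constant.

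We answer it in the two-source model of Li and Zou. Our contributions are as follows.

- In Section 4.1, we find the exact asymptotic risk of the best curriculum with at most $K$ stages, for every $2\le K\le\infty$.
- In Section 4.2, we show that the optimal curriculum consists of infinitely many pure stages. Every finite curriculum is improved by one more burst of replay.
- In Section 4.3, we show that the gap left by $K$ stages is $\exp(-\Theta(\sqrt K))$ for a power-law mismatch.
- In Section 4.4, we bound the price of two-stage training uniformly over mismatch profiles. The bound is sharp as the spectrum becomes steep.

**Notations.** We write $\|w\|_H^2=w^\top Hw$. Constants in $\lesssim$, $O(\cdot)$ and $\Theta(\cdot)$ may depend on the fixed model parameters. Integrals without limits are over $(0,\infty)$, and functions equal almost everywhere are identified.

## 2 Related Work

**Synthetic data and transfer.** Li and Zou (2026) give finite-sample bounds for mixed and two-stage SGD under geometrically decaying stepsizes. Their two-stage scaling law is an upper bound, and they do not optimize the order. Shabanzadeh et al. (2026) study minimax-optimal scaling laws for transfer in ridge regression. Our concern is the leading constant of SGD and the curriculum that attains it.

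**Data schedules and replay.** The closest work is Wen et al. (2026). They show that the best data schedule depends on the prescribed learning-rate schedule. For a decaying learning rate and a power-law spectrum, they obtain a three-stage optimum with a mixed middle stage. We optimize both schedules without prescribing either shape, and in our model the joint optimum has no mixed stage. Zhu et al. (2026) schedule sources that differ in label-noise variance, whereas ours differ in their regression functions. Mori et al. (2024) compute structured replay protocols by optimal control in teacher–student continual learning.

**SGD in high-dimensional linear regression.** Our bias–variance analysis follows the approach of Wu et al. (2022), Zou et al. (2023) and Lin et al. (2024). For one source, Li et al. (2026) and Bordelon and Mori (2026) derive optimal learning-rate schedules. The exponent $1-1/b$ below and the stepsize rule used within each stage come from that single-source theory.

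**Control and approximation theory.** Infinitely many switches in finite time is the chattering phenomenon of Fuller (1960). Our stage bounds use Markov's moment theorem (Krein and Nudelman, 1977) and the rational products of Newman (1964). The weight in Lemma 8 is suggested by the theory of anti-Löwner matrices (Audenaert, 2011). The facts we need are proved below.

## 3 Preliminaries

**Problem setup.** Both sources have the same feature distribution, with $H=\mathbb E[xx^\top]$. Coordinates refer to the eigenbasis of $H$, and parameter vectors have finite $H$-norm.

**Assumption 1 (Fourth moment).** For some $\alpha\ge1$ and every PSD matrix $A$, we have $\mathbb E[xx^\top Axx^\top]\preceq\alpha\operatorname{tr}(HA)H$.

Gaussian features satisfy this with $\alpha=3$.

**Assumption 2 (Two sources).** Real labels are $\langle x,w_1^*\rangle+\xi_1$, and synthetic labels are $\langle x,w_2^*\rangle+\xi_2$, where $w_2^*=w_1^*+\delta$. The noises are independent centered Gaussians with fixed variances $\sigma_1^2>0$ and $\sigma_2^2\ge0$.

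There are $N$ real and $M$ synthetic samples.

**Assumption 3 (Power laws).** Let $1<a<b$ and $\lambda_i=i^{-a}$. The pair $(w_1^*,\delta)$ is independent of the features and noises, and
$$
\mathbb E(w_{1,i}^*)^2=1,\qquad \mathbb E[w_{1,i}^*\delta_i]=0,\qquad
m_i:=\lambda_i\mathbb E\delta_i^2=i^{-b}\kappa(N^{a/b}\lambda_i).
$$
The *mismatch profile* $\kappa$ is continuous on $(0,\infty)$, with $0<\inf\kappa\le\sup\kappa<\infty$.

Thus $m_i=\Theta(i^{-b})$, as in Li and Zou, and $b>a$ is their high-quality regime. Constant $\kappa$ gives an exact power law that does not depend on $N$. Other profiles redistribute the mismatch near the spectral scale that $N$ samples can resolve.

**Assumption 4 (Abundant synthetic data).** As $N\to\infty$, we have $M^{1-1/a}/N^{1-1/b}\to\infty$.

This makes the error of learning the synthetic teacher a lower-order term. It implies $M/N\to\infty$.

**Training protocol.** A *curriculum* is a deterministic sequence $(z_t,\gamma_t)_{t=1}^n$. Step $t$ uses a fresh synthetic sample if $z_t=1$ and a fresh real sample if $z_t=0$. At most $M$ steps are synthetic and at most $N$ are real. The stepsizes are arbitrary subject to
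$$0<\gamma_t\le\bar\gamma:=\frac1{4\alpha\operatorname{tr}H}.$$
A *stage* is a maximal run of steps from one source. Random mixing is an average of such curricula, so our lower bound over all curricula covers it.

**SGD iteration.** Starting from $w_0=0$, we run
$$w_t=w_{t-1}-\gamma_t(\langle x_t,w_{t-1}\rangle-y_t)x_t .$$
The real excess risk is $\mathcal E_1(w)=\frac12\|w-w_1^*\|_H^2$. Let $\mathsf{OPT}_K(N)$ be the infimum of $\mathbb E\,\mathcal E_1(w_n)$ over curricula with at most $K$ stages. The value $K=\infty$ imposes no restriction.

**Additional notations.** Set
$$
s=\frac{b-1}a,\qquad\theta=\frac1{2a},\qquad\Lambda=N^{a/b},\qquad
v=\sigma_1^2\,2^{1/a-2}\,\Gamma(2-1/a).
$$
The *remaining time* after step $t$ is $\tau_t=\Lambda^{-1}\sum_{r>t}\gamma_r$, so training ends at $\tau=0$. The *time profile* of a curriculum equals $z_t$ on $[\tau_t,\tau_{t-1})$ and $z_1$ on $[\tau_0,\infty)$.

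Let $\mathcal Z_\infty$ be the set of measurable functions $z:(0,\infty)\to[0,1]$. Fractional values describe mixing. Let $\mathcal Z_K$ consist of the $\{0,1\}$-valued functions with at most $K-1$ jumps. Define
$$
B_z(\lambda)=\int\lambda e^{-\lambda\tau}z(\tau)\,d\tau,\qquad
\ell(z)=\int(1-z(\tau))\,\tau^{\theta-1}d\tau,
$$
$$
J(z)=\underbrace{\int\kappa(\lambda)B_z(\lambda)^2\lambda^{s-1}d\lambda}_{\mathsf{Drift}}
+\underbrace{v\,\ell(z)^2}_{\mathsf{Variance}} .
$$

## 4 Main Results

Assumptions 1–4 hold throughout.

### 4.1 The Optimal Scaling Law

We first reduce the design problem to the minimization of $J$. The proof is in Appendix B.

**Theorem 1 (Exact optimal risk).** For every $2\le K\le\infty$,
$$
\lim_{N\to\infty}N^{1-1/b}\,\mathsf{OPT}_K(N)=C_K:=\frac1{2a}\min_{z\in\mathcal Z_K}J(z)\in(0,\infty).
$$

**Interpretation.** The quantity $B_z(\lambda)$ is the fraction of the mismatch that survives at rescaled eigenvalue $\lambda$. The quantity $\ell(z)$ is the statistical cost of the time spent on real data. The stepsizes have been optimized out: real steps should make equal increments of $\tau^\theta$.

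For example, two-stage training has $z=\mathbf 1_{[S,\infty)}$. When $\kappa\equiv1$, this gives
$$
C_2=\frac1{2a}\min_{S>0}\Big\{\Gamma(s)(2S)^{-s}+\sigma_1^2a^2\,\Gamma(2-1/a)(2S)^{1/a}\Big\}.
$$

### 4.2 Structure of the Optimal Curriculum

The program allows any mixing proportion at any time, but its solution uses only the two extremes. The proof is in Appendix C.

**Theorem 2 (Infinitely many pure stages).** The functional $J$ has a unique minimizer $z^*$ in $\mathcal Z_\infty$.

1. The minimizer is $\{0,1\}$-valued and equals $1$ for large $\tau$. Its jumps form an infinite sequence decreasing to $0$.
2. For every finite $K\ge2$, we have $C_\infty<C_{K+2}<C_K$.
3. If a sequence of curricula has risk $(1+o(1))\mathsf{OPT}_\infty(N)$, its time profiles converge to $z^*$ in $L^1(0,R)$ for every $R$. Its number of stages tends to infinity.

**Interpretation.** Consider the last real stage of a finite curriculum. Replace a short piece of it, at remaining time $\tau$, by synthetic updates. The added drift per unit time stays bounded as $\tau\to0$. The variance saved per unit time grows like $\tau^{\theta-1}$, because late real steps must be small and therefore consume many samples.

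Sufficiently late replay therefore always helps, even against the best possible stepsizes. Synthetic data thus has a second role beyond supplying an initialization: it lets SGD forget real label noise without spending real samples.

### 4.3 How Many Stages Are Needed?

We next quantify the approach of $C_K$ to $C_\infty$. The proofs are in Appendices D and E.

**Theorem 3 (Root-exponential law).** There is a constant $c>0$ such that, for all $K\ge2$,
$$C_K-C_\infty\lesssim e^{-c\sqrt K}.$$
If $\kappa$ is constant and $b<2a$, there is also a constant $c'$ such that
$$
C_K-C_\infty\gtrsim K^{-c'}\exp\Big(-2\pi\sqrt{\frac{bK}{2a-b}}\Big).
$$

**Corollary 4 (Stage complexity).** Suppose $\kappa$ is constant and $b<2a$. As $\varepsilon\to0$, the least $K$ with $C_K\le(1+\varepsilon)C_\infty$ is $\Theta(\log^2(1/\varepsilon))$. As $t\to0$, the profile $z^*$ has $\Omega(\log^2(1/t))$ jumps in $[t,\infty)$.

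**Interpretation.** Since $a+1<2a$, these results cover all high-quality exponents $a<b<a+1$ in the two-stage scaling law of Li and Zou.

Geometrically spaced replay would give only $O(\log(1/t))$ jumps, so it is too sparse to be optimal. The proof explains why. Near the end of training, $z^*$ imitates a smooth mixing proportion of order $\tau^{s+\theta}$ using pure bursts. The relative accuracy of this imitation improves polynomially as $\tau\to0$, which requires more and more bursts per scale.

### 4.4 The Price of Two-stage Training

Finally, we ask how large the total gain can be. Let
$$\rho=\sup_\kappa\frac{C_2}{C_\infty},$$
where $\kappa$ ranges over the profiles allowed by Assumption 3. The proof of the next result is in Appendix F.

**Theorem 5 (Worst-case price).** Let $\epsilon_a\in(0,1)$ solve $\epsilon+\epsilon^\theta=1$. Then $\rho\le\epsilon_a^{-2}$. If $a\ge2$, then for all $0<t_1<t_2$,
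$$
\rho\ \ge\ \sup_\kappa\frac{C_2}{C_4}\ \ge\
\frac1{(1-e^{-t_1}+e^{-t_2})^2+(t_2^\theta-t_1^\theta)^2}.
$$
In particular, $\rho>2.8$ at $a=2$. Uniformly in $b$ and the noise levels,
$$\rho=(1+o(1))\frac{4a^2}{\log^2a}\qquad(a\to\infty).$$

**Interpretation.** Replay improves on tuned two-stage training by at most a factor depending on the spectrum. Our examples concentrate the mismatch in one spectral band. To correct that band, a final real stage must also relearn all larger eigendirections from noisy labels. Replay hands those directions back to the synthetic teacher, which was already accurate there.

## 5 Conclusion

We solved the joint design of data order and stepsizes for one-pass SGD with abundant synthetic data, to leading order in the risk. Two-stage training has the optimal exponent but never the optimal constant. The optimum alternates pure stages indefinitely, and finite curricula approach it at a root-exponential rate.

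**Limitations.** The results are asymptotic. They concern nonadaptive curricula tuned with knowledge of the model's second moments, and they do not cover a fixed synthetic proportion or a finite sketch. The constants in the two exponents of Theorem 3 are not matched, and its lower bound requires constant $\kappa$ and $b<2a$. For constant $\kappa$, the gain over two stages is strictly positive but may be numerically small. The large gains in Theorem 5 use nonconstant profiles.

## Appendix A. Technical Preliminaries

For a curriculum, define
$$
P_{t,i}=\prod_{r>t}(1-\gamma_r\lambda_i),\qquad
Q_i=\sum_tz_t\gamma_t\lambda_iP_{t,i},\qquad
k_t=\sum_i\lambda_i^2P_{t,i}^2 .
$$
Let $w^*_{(t)}$ and $\sigma_{(t)}$ be the teacher and noise level at step $t$. Put $D_t=\mathbb E\|w_{t-1}-w^*_{(t)}\|_H^2$.

**Lemma 6 (Risk decomposition).** We have
$$
2\,\mathbb E\,\mathcal E_1(w_n)=\sum_i\big(\lambda_iP_{0,i}^2+m_iQ_i^2\big)+\sum_t\gamma_t^2V_t,
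\tag{1}
$$
where $\sigma_{(t)}^2k_t\le V_t\le(\sigma_{(t)}^2+\alpha D_t)k_t$. Moreover, $D_t\lesssim1$ uniformly over curricula. For any set $A$ of steps,
$$
\sum_{t\in A}\gamma_t^2k_t\le\operatorname{tr}(H)\max_{t\in A}\gamma_t. \tag{2}
$$

*Proof.* Write the update as
$$
w_t=w_{t-1}-\gamma_tH(w_{t-1}-w^*_{(t)})+\gamma_t\zeta_t,\qquad
\zeta_t=(H-x_tx_t^\top)(w_{t-1}-w^*_{(t)})+\xi_tx_t .
$$
Given the teachers, the $\zeta_t$ are martingale differences. By Assumptions 1 and 2,
$$\sigma_{(t)}^2H\preceq\mathbb E\zeta_t\zeta_t^\top\preceq(\sigma_{(t)}^2+\alpha D_t)H.$$
Coordinate $i$ of $w_n-w_1^*$ equals
$$-P_{0,i}w^*_{1,i}+Q_i\delta_i+\sum_t\gamma_tP_{t,i}\zeta_{t,i}.$$
These terms are orthogonal in $L^2$, which gives (1).

Telescoping gives $\sum_t\gamma_t\lambda_iP_{t,i}=1-P_{0,i}\le1$. This proves (2) and shows that $0\le Q_i\le1$. Applying the same decomposition to the first $t-1$ steps, we obtain
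$$
D_t\le\sum_i(\lambda_i+m_i)+\bar\gamma\operatorname{tr}(H)\Big(\sigma_1^2+\sigma_2^2+\alpha\max_{r<t}D_r\Big).
$$
Since $\alpha\bar\gamma\operatorname{tr}H=1/4$, induction bounds $D_t$. ∎

We use three further facts.

**Products.** Put $\lambda=\Lambda\lambda_i$ and $\eta_i=\bar\gamma\lambda_i$. On $[0,1/2]$ we have $e^{-x-x^2}\le1-x\le e^{-x}$. Hence, for $\tau\in[\tau_t,\tau_{t-1}]$,
$$
e^{-(1+\eta_i)\lambda\tau}\le P_{t,i}\le e^{-\lambda\tau_t}\le e^{\eta_i}e^{-\lambda\tau}. \tag{3}
$$

**Cost of one step.** Let $F(u)=\sum_i\lambda_i^2e^{-2u\lambda_i}$. Comparison with an integral gives $\sigma_1^2F(u)\sim(v/a)u^{2\theta-2}$ as $u\to\infty$. In particular, $F(u)\lesssim(1+u)^{2\theta-2}$. For $0<\gamma\le1$ and $u\ge0$, it follows that
$$
\sigma_1^2\gamma^2F(u)\le c(u)\Big(\int_u^{u+\gamma}r^{\theta-1}dr\Big)^2, \tag{4}
$$
where $c(u)$ is bounded and tends to $v/a$ as $u\to\infty$.

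**Compactness.** The set $\mathcal Z_\infty$ is sequentially weak-* compact in $L^\infty$. So is $\mathcal Z_K$, as one sees by extracting limits of the jump locations in $[0,\infty]$. Weak-* convergence of $z$ implies pointwise convergence of $B_z$. The convergence is locally uniform, since $|B_z'(\lambda)|\le2/\lambda$.

The drift term is lower semicontinuous by Fatou's lemma. So is $\ell$, being the supremum of its truncated integrals. Hence all minima in Theorem 1 are attained.

They are finite because $J(\mathbf 1_{[1,\infty)})<\infty$. They are positive because zero drift forces $z=0$, for which $\ell=\infty$. Finally, a profile with finitely many jumps and finite $J$ must equal $0$ near zero and $1$ near infinity.

## Appendix B. Proof of Theorem 1

### B.1 Lower bound

Take any sequence of curricula along which $N^{1-1/b}\mathbb E\,\mathcal E_1$ is bounded. Pass to a subsequence whose time profiles $z^{(N)}$ converge weak-* to some $z$. We show that
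$$
\liminf N^{1-1/b}\,\mathbb E\,\mathcal E_1\ge\frac{J(z)}{2a}. \tag{5}
$$

Fix $R>1$ and let $I=\{i:\Lambda\lambda_i\in[1/R,R]\}$. This set has $\Theta(N^{1/b})$ elements, and $\eta_i\to0$ uniformly on it.

First, $\tau_0\to\infty$. Otherwise, along a subsequence,
$$\sum_{i\in I}\lambda_iP_{0,i}^2\gtrsim N^{(1-a)/b}\gg N^{1/b-1},$$
which contradicts the boundedness of the rescaled risk.

By (3), $Q_i=B_z(\Lambda\lambda_i)+o(1)$ uniformly on $I$. A Riemann sum in $i/N^{1/b}$ now gives
$$
N^{1-1/b}\sum_{i\in I}m_iQ_i^2\longrightarrow\frac1a\int_{1/R}^R\kappa B_z^2\lambda^{s-1}d\lambda .
$$

For the variance, define the decreasing function
$$h_R(\tau)=\frac1a\int_{1/R}^R\lambda^{1-1/a}e^{-2\lambda\tau}d\lambda.$$
By (3), $\Lambda^2k_t\ge(1-o(1))N^{1/b}h_R(\tau_t)$ uniformly for $\tau_t\le R$. There are at most $N$ real steps, so Cauchy–Schwarz yields
$$
\sum_{t:z_t=0}\gamma_t^2k_t\ge(1-o(1))\,N^{1/b-1}\Big(\int_0^R(1-z^{(N)})\sqrt{h_R}\,d\tau\Big)^2 .
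$$
Insert both estimates into (1). Let $N\to\infty$ and then $R\to\infty$. Since $\sigma_1^2h_R(\tau)\uparrow(v/a)\tau^{2\theta-2}$, monotone convergence proves (5).

If all the curricula have at most $K$ stages, then $z\in\mathcal Z_K$. This proves the lower bound for every $K$.

### B.2 Upper bound

Fix a finite $K$ and $z\in\mathcal Z_K$ with $J(z)<\infty$. Let $R$ be its largest jump. Call a partition *even* if its pieces have equal mass under $\tau^{\theta-1}d\tau$.

**Pretraining.** Use $m=\lfloor M/2\rfloor$ synthetic steps. Their stepsizes are the lengths of the pieces of an even partition of $[0,\bar\gamma\theta m]$, taken from right to left. Each is at most $\bar\gamma$.

By (4) and $D_t\lesssim1$, these steps contribute $O(m\cdot m^{2\theta-2})=O(M^{1/a-1})$ to the variance at the end of pretraining. The same bound holds at all later times. Also,
$$\sum_i\lambda_iP_{0,i}^2\le\sum_i\lambda_ie^{-2\bar\gamma\theta m\lambda_i}\lesssim M^{1/a-1}.$$
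Both quantities are $o(N^{1/b-1})$ by Assumption 4.

**Later stages.** Follow $z$ from rescaled time $R$ down to $0$.

- Partition each real interval $I_j$ evenly into $\big\lfloor N\int_{I_j}\tau^{\theta-1}d\tau/\ell(z)\big\rfloor$ pieces.
- Partition each synthetic interval evenly into $\lfloor M/(2K)\rfloor$ pieces.

A piece of length $h$ is one step of size $\Lambda h$. All these stepsizes are $O(\Lambda/N)=o(1)$, because $a<b$. For large $N$ the curriculum is admissible, has at most $K$ stages, and has time profile $z$.

**Drift.** By (3), $Q_i\le e^{\eta_i}B_z(\Lambda\lambda_i)$. Since $z$ vanishes near zero, $B_z$ decays exponentially. Thus $x^{-b}B_z(x^{-a})^2\lesssim\min(1,x^{-b})$. Dominated convergence of the Riemann sums gives
$$
\limsup N^{1-1/b}\sum_im_iQ_i^2\le\frac1a\int\kappa B_z^2\lambda^{s-1}d\lambda.
$$

**Variance.** We have $k_t\le F(\Lambda\tau_t)$. By (4), the later synthetic steps contribute $O(N^{1/b}/M)=o(N^{1/b-1})$ in total. Each real step contributes $O(N^{1/b-2})$.

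Fix $\eta>0$. Call a real step *regular* if $\tau_t\ge\eta$ and its stage has already run for rescaled time $\eta$. The other real steps form a fraction $O(\eta^\theta)+o(1)$.

Before a regular step, the mean part of $D_t$ is at most
$$\sum_i(\lambda_i+m_i)e^{-2\eta\Lambda\lambda_i}=o(1).$$
Its variance part is $O(M^{1/a-1}+\Lambda/N)=o(1)$, by the pretraining bound and (2). Hence $D_t=o(1)$ uniformly over regular steps. By (4), each of them contributes at most
$$(1+o(1))\frac va\Big(\frac{\Lambda^\theta\ell(z)}N\Big)^2 .$$
Sum over at most $N$ steps, use $\Lambda^{2\theta}=N^{1/b}$, and let $\eta\to0$. Together with the drift bound, this gives
$$\limsup N^{1-1/b}\mathsf{OPT}_K(N)\le J(z)/(2a).$$

This proves Theorem 1 for finite $K$. The case $K=\infty$ follows from $C_K\to C_\infty$, which Appendix D proves using only properties of $J$. ∎

## Appendix C. Proof of Theorem 2

The map $z\mapsto B_z$ is linear and injective, by uniqueness of Laplace transforms. Hence $J$ is strictly convex where it is finite, and its minimizer is unique.

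For $z$ with $J(z)<\infty$, define
$$
g_z(\tau)=\int\kappa(\lambda)B_z(\lambda)\lambda^se^{-\lambda\tau}d\lambda,\qquad
\phi_z(\tau)=g_z(\tau)-v\ell(z)\tau^{\theta-1}.
$$
Here $\ell(z)>0$, since $z\equiv1$ has infinite drift. For a feasible perturbation $f$ with compact support in $(0,\infty)$,
$$
J(z+f)-J(z)=2\int\phi_zf\,d\tau+\int\kappa B_f^2\lambda^{s-1}d\lambda+v\Big(\int f\tau^{\theta-1}d\tau\Big)^2. \tag{6}
$$

**Part 1.** Put $\phi=\phi_{z^*}$. By (6), $z^*=1$ almost everywhere on $\{\phi<0\}$ and $z^*=0$ almost everywhere on $\{\phi>0\}$.

The function $\phi$ is real analytic on $(0,\infty)$. It is negative for large $\tau$, because $g_{z^*}(\tau)\lesssim\tau^{-s-1}$. Its zeros are therefore bounded and can accumulate only at zero, and
$$z^*=\mathbf 1\{\phi<0\}. \tag{7}$$

Now let $z$ be any $\{0,1\}$-valued profile with finitely many jumps and finite $J$. It vanishes on some interval $(0,t_0)$, so $B_z(\lambda)\le e^{-\lambda t_0}$ and $g_z$ is bounded. Hence $\phi_z(t)<0$ for some $t\in(0,t_0)$. By (6), for small $h>0$,
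$$
J(z+\mathbf 1_{[t,t+h]})-J(z)=2h\phi_z(t)+O(h^2)<0. \tag{8}
$$
Thus $z^*$ has infinitely many jumps.

**Part 2.** Apply (8) to a minimizer in $\mathcal Z_K$. This gives $C_{K+2}<C_K$. Likewise, $C_\infty\le C_{K+4}<C_{K+2}$.

**Part 3.** By Theorem 1, (5) and uniqueness, every weak-* limit of the time profiles equals $z^*$. Since $z^*$ is $\{0,1\}$-valued,
$$
\int_0^R|z^{(N)}-z^*|=\int_0^R\big[z^{(N)}(1-z^*)+(1-z^{(N)})z^*\big]\longrightarrow0 .
$$
A subsequence with at most $K$ stages would force $z^*\in\mathcal Z_K$, contradicting Part 1. ∎

## Appendix D. Stage Upper Bound Analysis

**Lemma 7 (Markov).** Let $z:I\to[0,1]$ be measurable on a compact interval, and let $m\ge1$. Some $\{0,1\}$-valued function with at most $m$ jumps has the same moments of orders $0,\dots,m-1$.

*Proof.* The moment vectors of orders $0,\dots,m$ of functions $I\to[0,1]$ form a compact convex set. Among points with the prescribed first $m$ coordinates, maximize the last coordinate. The maximizer is a boundary point, so it has a supporting linear functional.

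A function $f$ representing this point therefore maximizes $\int_Ipf$ for some nonzero polynomial $p$ of degree at most $m$. This forces $f=\mathbf 1\{p>0\}$. ∎

Choose $R$ such that $z^*=1$ on $[R,\infty)$, and fix an integer $n\ge1$. First set $z^*$ to zero on $(0,R2^{-n})$. This decreases the drift and increases $\ell$ by $O(2^{-n\theta})$.

Next apply Lemma 7 on each interval $[r,2r]$, where $r=R2^{-j}$ and $1\le j\le n$. Let $f_j$ be the resulting change. It satisfies $|f_j|\le1$ and annihilates polynomials of degree less than $m$. Taylor expansion at $3r/2$ gives
$$
|B_{f_j}(\lambda)|\le\lambda re^{-\lambda r}\frac{(\lambda r/2)^m}{m!}\le(2/3)^m\lambda re^{-\lambda r/4},
\qquad
\Big|\int f_j\tau^{\theta-1}d\tau\Big|\le r^\theta2^{-m}.
$$
Summing over $j$, the change of $B$ in $L^2(\kappa\lambda^{s-1}d\lambda)$ is $O(2^{ns/2}(2/3)^m)$. The change of $\ell$ is $O(2^{-m})$.

Take $m=\lceil(s+1)n\rceil$. All these errors are exponentially small in $n$, and the new profile has at most $n(m+1)+1=O(n^2)$ jumps. Choosing $n$ to be a small multiple of $\sqrt K$ proves the upper bound of Theorem 3. ∎

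## Appendix E. Stage Lower Bound Analysis

Dividing $J$ by a constant and changing $v$ accordingly, we may assume $\kappa\equiv1$. Set
$$q=s+\theta,\qquad\beta=s+2\theta=b/a\in(1,2).$$
In particular, $0<s<2$. We use the dual norms
$$
\|G\|^2=\int|G|^2\lambda^{s-1}d\lambda,\qquad\|u\|_*^2=\int|u|^2\lambda^{1-s}d\lambda .
$$
We first show that $z^*$ is very close, in a weak sense, to a smooth mixture. We then show that a profile with few jumps cannot be so close to that mixture.

### E.1 The optimum imitates a smooth mixture

Define
$$
c_0=\frac{v\ell(z^*)}{\Gamma(1-\theta)\Gamma(1+q)},\qquad
z^\circ(\tau)=\min(c_0\tau^q,1),\qquad f=z^*-z^\circ .
$$
The function $f$ is bounded and has bounded support.

**Lemma 8.** Let $u\in C^1[0,\infty)$ satisfy $u(0)=0$ and $|u|+|u'|=O((1+\lambda)^{-5})$. Then
$$\Big|\int uB_f\,d\lambda\Big|\lesssim\|u'\|_*,$$
with a constant independent of $u$.

*Proof.* **Step 1: size bounds.** Let $Z(t)=\int_0^tz^*$, and let $t'$ be the supremum of $\{\phi<0\}\cap(0,t]$. Then $Z(t)=Z(t')$ and $\phi(t')\le0$. Also,
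$$
g_{z^*}(t')=\Gamma(s+2)\int\frac{z^*(\tau)\,d\tau}{(t'+\tau)^{s+2}}\ge\frac{\Gamma(s+2)Z(t')}{(2t')^{s+2}} .
$$
It follows that
$$
Z(t)\lesssim t^{1+q},\qquad B_{z^*}(\lambda)=\lambda^2\int Z(t)e^{-\lambda t}dt\lesssim\lambda^{-q}. \tag{9}
$$

Let $B_+$ be the transform $B$ of $(c_0\tau^q-1)_+$. Then $B_{z^\circ}+B_+=c_0\Gamma(1+q)\lambda^{-q}$. The choice of $c_0$ therefore gives
$$
\phi(\tau)=\int\lambda^s(B_f-B_+)e^{-\lambda\tau}d\lambda. \tag{10}
$$
Since $\lambda^s|B_f-B_+|\lesssim\lambda^{-\theta}$, we obtain
$$|\phi(\tau)|\lesssim\tau^{\theta-1},\qquad|\phi'(\tau)|\lesssim\tau^{\theta-2}. \tag{11}$$

The function $B_+$ decays exponentially at infinity. Near zero, $\lambda^{s+1}B_+^2\lesssim\lambda^{1-\beta}$. As $\beta<2$,
$$\|\lambda^sB_+\|_*<\infty. \tag{12}$$

Write $\phi_-=\max(-\phi,0)$. Suppose $\tau$ is small and $\phi(\tau)<0$. The left endpoint of the component of $\{\phi<0\}$ containing $\tau$ is a zero of $\phi$. Its distance from $\tau$ is at most $Z(\tau)\lesssim\tau^{1+q}$.

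By (11), it follows that $\phi_-(\tau)\lesssim\tau^{\beta-1}z^*(\tau)$ for small $\tau$. Using (9) again, for small $t$,
$$
\int_t^{2t}\tau^{-1}\phi_-\,(z^\circ)'\,d\tau\lesssim t^{\beta+2q-2}=t^{2\beta+s-2}.
$$
The exponent is positive, and $(z^\circ)'$ has bounded support. Summing dyadically gives
$$\int\tau^{-1}\phi_-\,(z^\circ)'\,d\tau<\infty. \tag{13}$$

**Step 2: an energy identity.** For $\eta>0$, and with $\mathrm i$ the imaginary unit, put
$$
\omega(\tau)=\frac{\tau}{\tau^2+\eta^2}=\operatorname{Re}\frac1{\tau+\mathrm i\eta},\qquad
G_\eta(\lambda)=-\int f(\tau)\,\partial_\tau\Big[\frac{e^{-\lambda\tau}}{\tau+\mathrm i\eta}\Big]d\tau .
$$
Differentiating under the integral gives
$$-G_\eta'+\mathrm i\eta G_\eta=B_f. \tag{14}$$
Since $B_f$ is real, $B_f\operatorname{Re}G_\eta=-\frac12(|G_\eta|^2)'$.

For fixed $\eta$, (9) implies $|G_\eta|=O((1+\lambda)^{-q})$. Thus $\lambda^s|G_\eta|^2$ vanishes at both ends of $(0,\infty)$. Integration by parts gives
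$$
\int\lambda^sB_f\operatorname{Re}G_\eta\,d\lambda=\frac s2\|G_\eta\|^2. \tag{15}
$$

The function $|\omega'|\tau^{\theta-1}+\omega\tau^{\theta-2}$ is integrable. We may therefore apply Fubini's theorem and (10) to obtain
$$
\int\lambda^s(B_f-B_+)\operatorname{Re}G_\eta\,d\lambda=-\int(z^*-z^\circ)(\omega\phi)'\,d\tau .
$$
By (7), $\int z^*(\omega\phi)'=0$, because $\omega\phi$ vanishes at both ends of every component of $\{\phi<0\}$, including at infinity. The right side consequently equals
$$
-\int\omega\phi\,(z^\circ)'\,d\tau\le\int\tau^{-1}\phi_-\,(z^\circ)'\,d\tau .
$$
Combining this with (12), (13) and (15) gives
$$\tfrac s2\|G_\eta\|^2\le C+C\|G_\eta\|,$$
where $C$ does not depend on $\eta$. Hence $\sup_\eta\|G_\eta\|<\infty$.

**Step 3: conclusion.** By (14) and integration by parts,
$$
\Big|\int uB_f\Big|=\Big|\int(u'+\mathrm i\eta u)G_\eta\Big|\lesssim\|u'\|_*+\eta\|u\|_* .
$$
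Let $\eta\to0$. ∎

### E.2 A test function for profiles with few jumps

Let $z$ minimize $J$ on $\mathcal Z_K$, and put $\Delta^2=J(z)-J(z^*)>0$. On the segment from $z^*$ to $z$, the functional $J$ is a quadratic polynomial. Its initial slope is nonnegative, and its leading coefficient is at least $\|B_z-B_{z^*}\|^2$. Therefore
$$\|B_z-B_{z^*}\|\le\Delta. \tag{16}$$

Let $r_j$ be the jumps of $z$. For $t>0$, define
$$
\Pi(\tau)=\prod_j\frac{\tau-r_j}{\tau+r_j},\qquad
\Psi_t(\tau)=\Pi(\tau)\frac{(\tau/t)^4}{(1+\tau/t)^8}.
$$

**Lemma 9.** We can write $\Psi_t(\tau)=\int u_t(\lambda)\lambda e^{-\lambda\tau}d\lambda$, where $u_t$ satisfies the hypotheses of Lemma 8 and
$$\|u_t\|_*\lesssim K^5t^{1+s/2},\qquad\|u_t'\|_*\lesssim K^5t^{2+s/2}.$$

*Proof.* First take $t=1$. The rational function $\Psi_1$ has all its poles on the negative axis and is $O(|\tau|^{-4})$ at infinity. It is the Laplace transform of
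$$U(\lambda)=\frac1{2\pi\mathrm i}\int_{\mathcal C}\Psi_1(\tau)e^{\lambda\tau}d\tau,$$
where $\mathcal C$ consists of the rays $\arg\tau=\pm(\pi/2+1/K)$, oriented upward. The decay of $\Psi_1$ gives $U(0)=U'(0)=0$.

On $\mathcal C$, each factor of $\Pi$ has squared modulus at most $(K+1)/(K-1)$. There are at most $K-1$ factors, so $|\Pi|\le e$. For $k=0,1,2$, it follows that
$$
|U^{(k)}(\lambda)|\lesssim\int r^k\min(r^4,r^{-4})e^{-\lambda r\sin(1/K)}dr\lesssim\min\{1,(K/\lambda)^5\}.
$$
Thus $u=U/\lambda$ satisfies $u(0)=0$ and $|u|+|u'|\lesssim K^5(1+\lambda)^{-5}$. Since $s<2$, both norms are $O(K^5)$.

These bounds do not depend on the jump locations. For general $t$, apply them to the jumps $r_j/t$ and set $u_t(\lambda)=t^2u(t\lambda)$. ∎

### E.3 Proof of the lower bound in Theorem 3

Since $z=1$ near infinity, $\Pi$ is positive where $z=1$ and negative where $z=0$. Hence $\Psi_t(z-z^\circ)\ge0$.

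For $t$ below a fixed constant, $|z-z^\circ|\gtrsim t^q$ on $[t,2t]$. Consequently,
$$
\int\Psi_t(z-z^\circ)\,d\tau\gtrsim t^{1+q}A(t),\qquad
A(t):=\frac1{\log2}\int_t^{2t}|\Pi(\tau)|\frac{d\tau}\tau\le1 .
$$
On the other hand, (16) and Lemmas 8 and 9 give
$$
\int\Psi_t(z-z^\circ)\,d\tau=\int u_t(B_z-B_{z^*})+\int u_tB_f
\lesssim K^5\big(\Delta t^{1+s/2}+t^{2+s/2}\big).
$$
Since $q-s/2=\beta/2$, we conclude that
$$
A(t)\lesssim K^5\big(\Delta t^{-\beta/2}+t^{1-\beta/2}\big). \tag{17}
$$

Each jump can reduce $A$ only by a limited amount in total. Indeed,
$$
\int\log\Big|\frac{\tau+r_j}{\tau-r_j}\Big|\frac{d\tau}\tau=4\sum_{k\ge0}\frac1{(2k+1)^2}=\frac{\pi^2}2 .
$$
Jensen's inequality and Tonelli's theorem therefore imply
$$
\int-\log A(t)\,\frac{dt}t\le\frac{\pi^2K}2. \tag{18}
$$

Let $L=\log(1/\Delta)$. We may assume $L>0$, since otherwise the claim is immediate. For $x$ above a fixed constant, (17) gives
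$$
-\log A(e^{-x})\ge\min\{L-\beta x/2,\ (1-\beta/2)x\}-O(\log K).
$$
On $[0,2L/\beta]$, the minimum describes a triangle of height $(1-\beta/2)L$. The integrand in (18) is nonnegative, so integrating over this range yields
$$
\frac{2-\beta}{2\beta}L^2\le\frac{\pi^2K}2+O(1+L\log K).
$$
Hence
$$L\le\pi\sqrt{\frac{\beta K}{2-\beta}}+O(\log K).$$
The gap $C_K-C_\infty$ is a fixed multiple of $e^{-2L}$, and $\beta/(2-\beta)=b/(2a-b)$. This proves the lower bound. ∎

### E.4 Proof of Corollary 4

The first claim follows by inverting the two bounds of Theorem 3.

For the second, let $z^*$ have $n(t)$ jumps in $[t,\infty)$. Setting it to zero on $(0,t)$ gives a profile in $\mathcal Z_{n(t)+2}$ and increases $J$ by at most $O(t^\theta)$. The lower bound of Theorem 3 forces $n(t)\gtrsim\log^2(1/t)$. ∎

## Appendix F. Proof of Theorem 5

**Upper bound.** Write $\epsilon=\epsilon_a$ and $Z(t)=\int_0^tz^*$. Let
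$$S=\sup\{t\ge0:Z(t)\le\epsilon t\}.$$
This is finite because $z^*=1$ near infinity. For all $t$, we have $Z(t)\ge\epsilon(t-S)_+$. Hence
$$
B_{z^*}(\lambda)=\lambda^2\int Z(t)e^{-\lambda t}dt\ge\epsilon e^{-\lambda S}=\epsilon B_{\mathbf 1_{[S,\infty)}}(\lambda).
$$
Also, $Z(S)\le\epsilon S$ and $\tau^{\theta-1}$ is decreasing. Therefore
$$
\ell(z^*)\ge\int_{\epsilon S}^S\tau^{\theta-1}d\tau=(1-\epsilon^\theta)\frac{S^\theta}\theta=\epsilon\,\ell(\mathbf 1_{[S,\infty)}).
$$
Thus $J(z^*)\ge\epsilon^2J(\mathbf 1_{[S,\infty)})$, and so $C_2\le\epsilon^{-2}C_\infty$.

**Lower bound.** Let $a\ge2$ and $A=v/\theta^2$. For $n\ge2$, choose a continuous probability density $p_n$ supported on $[1-1/n,1]$. The profile
$$\kappa_n(\lambda)=A\lambda^{1-s}p_n(\lambda)+1/n$$
satisfies Assumption 3.

By Cauchy–Schwarz,
$$(1-e^{-2S})^2=\Big(\int_0^S2e^{-2u}du\Big)^2\le S.$$
Hence $1-e^{-2S}\le\min(1,\sqrt S)\le S^{1/a}$. Every two-stage profile of finite cost therefore satisfies
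$$J(\mathbf 1_{[S,\infty)})\ge A(e^{-2S}+S^{1/a})\ge A.$$

Now take the four-stage profile that is real exactly on $(0,\eta)\cup[t_1,t_2]$, where $0<\eta<t_1$. Let $n\to\infty$ and then $\eta\to0$. Its cost tends to
$$A\big[(1-e^{-t_1}+e^{-t_2})^2+(t_2^\theta-t_1^\theta)^2\big].$$
This proves the stated lower bound. For $a=2$ and $(t_1,t_2)=(1/4,7/4)$, the bracket is less than $0.353$, so $\rho>2.8$.

**Asymptotics.** As $a\to\infty$, choose $t_1=\theta$ and $t_2=\log(1/\theta)$. The first square in the bracket is at most $4\theta^2$. The second is $(1+o(1))\theta^2\log^2(1/\theta)$.

For the upper bound, the defining equation reads
$$\theta\log(1/\epsilon_a)=-\log(1-\epsilon_a).$$
It implies $\epsilon_a\to0$, and then $\epsilon_a\sim\theta\log(1/\theta)$. The two bounds agree asymptotically, which gives $\rho\sim4a^2/\log^2a$. ∎
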